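# Amortised Masking Fault-Tolerance: Characterization and Polynomial-Time Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro, D'Argenio, Putruele and Demasi measure fault-tolerance with a game that couples a faulty implementation to its nominal model one step at a time. This can underestimate, by a factor exponential in the input size, how long the implementation behaves like a perfectly masking system. It can also reverse the ranking of two designs. We introduce an amortised game in which probabilistic discrepancies may cancel over time. For finite probabilistic transition systems that are almost-sure failing under fairness, this game is determined. Its value is the expected number of milestones during which the implementation can be made to coincide with a masking system, under schedulers that see the states. Our main result is a deterministic fully polynomial approximation scheme for this value, for the same systems with rational probabilities in binary. Both models may be nondeterministic, and plays may last exponentially long. The proof reduces the problem to a stochastic game of polynomial size, which is solved by the recent polynomial-time algorithm for max-norm contractions.

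## 1 Introduction

A fault-tolerant system is useful for as long as its behavior can pass for that of its specification. If the specification is not probabilistic, this period ends with a forbidden event. If it is probabilistic, a fault may only change the frequencies of permitted events. Failure is then a gradual accumulation of evidence, and the time to failure is harder both to define and to compute.

Castro, D'Argenio, Putruele and Demasi [6,7] proposed a measure based on a bisimulation game. A Refuter picks transitions, a Verifier matches them with couplings, and the payoff counts the *milestones* reached before she fails. The measure is meant to guide the choice between fault-tolerance mechanisms. However, the Verifier must pay for every discrepancy at once. A coin with bias $\beta$ defeats her after $1/\beta$ tosses on average, although every test needs order $1/\beta^2$ tosses to detect the bias.

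We therefore ask how long the implementation can coincide with *some* perfectly masking system when whole runs are coupled. We characterize this quantity by a game whose Verifier carries a likelihood ratio from round to round.

The difficulty is to solve this game. It has a continuous state variable, which can take exponentially many steps of exponentially small size. Rounding the variable to a polynomial grid brings back the loss seen for the coin. Smoothing the value function does not work either, because the equations contain both maxima and minima.

Our solution replaces small steps by rare jumps with the same mean and nearly the same variance. This destroys the correlation between the steps and the changes of state, and the main work is to show that neither player can profit from that. Along optimal play, the log-likelihood ratio and the slope of the value form a planar process that is close to a martingale and stays near a few short curves. An estimate of Aleksandrov–Krylov type forces the small steps of such a process to be essentially one-dimensional. The resulting error bound does not depend on the duration of the game.

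In summary, for finite systems that are almost-sure failing under fairness, (1) we define the amortised game and prove that it is determined, and (2) we characterize its value by couplings of whole runs (Sec. 3). In Sec. 4, (3) we prove the rounding theorem, and (4) we approximate the value within a factor $1\pm\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. All proofs are in the Appendix.

## 2 Preliminaries

A *probabilistic transition system* (PTS) has a denumerable set of states, an initial state, and transitions $s\xrightarrow{\alpha}\mu$, where $\alpha$ is a label and $\mu$ is a distribution on states. Every state has a transition. We write $\Delta_s$ for the point mass at $s$. A *coupling* of $(\mu,\mu')$ is a distribution on pairs with these marginals.

Let $A$ be a nominal model. Let $A'$ be an implementation, which has additional *fault* labels. A *challenge* at a pair $(s,s')$ of their states is a transition of $s$ or of $s'$. Its *matching pairs* are defined as follows.

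- For a non-fault label $\alpha$, they are the pairs $(\mu,\mu')$ with $s\xrightarrow{\alpha}\mu$ and $s'\xrightarrow{\alpha}\mu'$, one of these transitions being the challenge.
- For a fault transition to $\mu'$, the only matching pair is $(\Delta_s,\mu')$.

A set $C$ of pairs is *closed* if every challenge at a pair of $C$ has a matching pair with a coupling supported in $C$. The masking relation $A\preceq_m A'$ of [6] holds if some closed set contains the initial pair. *Bisimilarity* is defined in the same way, with all labels treated as non-faults.

We use three known results.

**Fact 1** (OpenAI; see Fearnley [10, Thm. 4.1]). Let $F:[0,1]^k\to[0,1]^k$ be a $\gamma$-contraction in the maximum norm that can be evaluated in polynomial time at rational points. Its fixed point can be approximated within $\delta$ in time polynomial in $k$, the description of $F$, $\log\frac1\delta$ and $\log\frac1{1-\gamma}$.

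**Fact 2** (Brenier, McCann; see [18, Thms. 2.12 and 4.8]). For every nonempty bounded open set $O\subset\mathbb R^2$ there is a convex function $\Psi$ on $\mathbb R^2$ with gradient in $[0,1]^2$ and $\det D^2\Psi=1/|O|$ almost everywhere on $O$. Here $D^2\Psi$ is the pointwise Hessian, which is dominated by the distributional one.

**Fact 3** (maximal agreement [19]; see also [17]). Two laws on the infinite paths of a finitely branching tree have a coupling with the following property. For every finite path, both samples begin with it with probability equal to the smaller of its two probabilities.

## 3 Amortised Masking

From now on $A$ and $A'$ are finite, with rational probabilities written in binary. Some labels are designated as *milestones*.

### 3.1 The game

Call $(s,s')$ *compatible* if $s$ and $s'$ enable the same non-fault labels. We assume that the initial pair $v_0$ is compatible. A *successor* of a challenge is a compatible pair in $\mathit{Supp}(\mu)\times\mathit{Supp}(\mu')$ for one of its matching pairs. The *positions* are the pairs reachable from $v_0$ through successors. They form a set $V$ of size $n$. Let $N\ge2$ be a common denominator of all probabilities that also bounds the number of challenges at a position.

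**Definition 1.** An *answer* to a challenge consists of a matching pair $(\mu,\mu')$ and a finite list of *pieces* $(v_i,p_i,q_i)$. Here $v_i=(t_i,t_i')\in V$ and $p_i,q_i>0$, and for all $t,t'$,
$$\sum_{i:\,t_i=t}p_i\le\mu(t),\qquad \sum_{i:\,t'_i=t'}q_i\le\mu'(t').$$
In each round of the *amortised masking game*, the Refuter issues a challenge and the Verifier answers it. Piece $i$ is drawn with probability $q_i$, and the play continues at $v_i$. With the remaining probability the play ends.

Both players see the whole history. Verifier strategies are deterministic, and Refuter strategies may randomize.

For a history $\omega$ of completed rounds, let $a(\omega)$ and $b(\omega)$ be the products of the $p_i$ and of the $q_i$ of its pieces. Let $\pi_{\mathsf R}(\omega)$ be the product of the probabilities with which the Refuter issues its challenges. The weight $\pi_{\mathsf R}(\omega e)$ also includes a next challenge $e$. The payoff, which the Verifier maximizes, is
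$$\mathit{Pay}(\pi_{\mathsf V},\pi_{\mathsf R})=\sum_{\omega}\ \sum_{e\text{ milestone}}\pi_{\mathsf R}(\omega e)\min\{a(\omega),b(\omega)\}.$$

If the Verifier must take $p_i=q_i$, her answers are partial couplings and the payoff is the expected number of milestones. This *stepwise* game is the game of [6], up to two conventions: a play ends as soon as it meets an incompatible pair, and milestones count for challenges from either model.

A Refuter strategy is *fair* if, against every Verifier strategy, almost surely every challenge at a position visited infinitely often is issued infinitely often. It is *conclusive* against a given Verifier strategy if
$$o_j:=\sum_{|\omega|=j}\pi_{\mathsf R}(\omega)\min\{a(\omega),b(\omega)\}\longrightarrow0 .$$

We call $(A,A')$ *almost-sure failing* if $V$ has no nonempty closed subset. This follows from almost-sure failure under fairness in the sense of [6]. Indeed, against the uniformly random Refuter, a Verifier who uses product couplings can reach such a subset with positive probability and then stay in it.

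**Theorem 1.** Let $(A,A')$ be almost-sure failing, and let $T=n(2N^3)^n$. Then
$$W:=\sup_{\pi_{\mathsf V}}\inf_{\pi_{\mathsf R}\text{ fair}}\mathit{Pay}
=\inf_{\pi_{\mathsf R}\text{ fair}}\sup_{\pi_{\mathsf V}}\mathit{Pay}
=\sup_{\pi_{\mathsf V}}\inf_{\pi_{\mathsf R}\text{ conclusive}}\mathit{Pay}.$$
Moreover, either $W=0$ or $N^{-n}\le W\le T$.

We call $W$ the *amortised masking value*.

**Example 1.** Let $A$ repeatedly toss a fair coin and announce the result, each toss being a milestone. Implementation $A_1'$ gives heads probability $\frac12+\lambda^2$. Implementation $A_2'$ has a fair coin, but with probability $\lambda^3$ a toss leads to a state that enables only a fault.

For $A_2'$, the stepwise and amortised values both equal $\lambda^{-3}$. For $A'_1$, the stepwise value is $\lambda^{-2}$. Its amortised value is $\sum_j o_j$, where $o_j$ is the overlap of the two laws of $j$ tosses. Put
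$$c=\sqrt{\tfrac14+\tfrac{\lambda^2}2}+\sqrt{\tfrac14-\tfrac{\lambda^2}2}=1-\Theta(\lambda^4).$$
Then $c^{2j}/2\le o_j\le c^j$, so $W=\Theta(\lambda^{-4})$. The two measures rank the implementations in opposite orders, each by a factor $\Theta(1/\lambda)$.

### 3.2 A characterization in terms of repairs

The value $W$ can be described without a game.

**Definition 2.** Consider a denumerable set of states with an initial state. Each state has finitely many *edges*, and each edge carries a label and two finitely supported distributions $P,P'$. Let $B$ and $B'$ be the PTSs that use $P$ and $P'$, respectively. The pair $(B,B')$ is a *repair* if $B'$ is bisimilar to $A'$ and $A\preceq_m B$.

Thus a repair presents the implementation in an equivalent form, and then makes it masking by changing only probabilities.

A *scheduler* chooses edges, at random and depending on the history. It induces two laws on runs, and it is *conclusive* if they are mutually singular. Its *agreement* is the supremum, over all couplings of these laws, of the expected number of milestones in the longest common prefix of the two runs.

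**Theorem 2.** If $(A,A')$ is almost-sure failing, then $W$ is the supremum over repairs of the infimum, over conclusive schedulers, of the agreement.

Computing $W$ exactly is #P-hard. Let $A$ and $A'$ announce the bits of two product distributions, perform one milestone, and then become incompatible. Then $1-W$ is the total variation distance of the two distributions, which is #P-hard to compute [3].

## 4 Approximating the Amortised Value

### 4.1 Translation games

The payoff is homogeneous in $(a,b)$, so the only continuous variable is $x=\ln(a/b)$. A round acts on $x$ by translation.

A *translation game* has a finite set $V$ of vertices and two terminals, with payoffs $g_\top=1$ and $g_\star=\varphi$. Here $\varphi:\mathbb R\to(0,1]$, and $\ln\varphi$ is $\frac12$-Lipschitz. A *move* is a measure $m$ of mass at most 1 on pairs $(v',d)$, where $v'$ is a vertex or terminal and $d\in\mathbb R$. We write $m[\cdot]$ for integration against $m$, and put
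$$(mg)(x)=m[g_{v'}(x+d)],\qquad H(m)=1-m[1].$$
We call $H(m)$ the *deficit* of $m$.

Each vertex has finitely many challenges $e$, each with a set of moves. It may also have finitely many further moves, called *options*. The equations of the game are
$$g_v(x)=\max\Big\{\min_e\ \sup_{m\text{ move of }e}(mg)(x),\ \max_{m\text{ option}}(mg)(x)\Big\}.$$

If all moves give $V$ mass at most some $\gamma<1$, there is a unique bounded solution, obtained by iteration from 0. It takes values in $[0,1]$ and satisfies $g_v(x)\le e^{|x-y|/2}g_v(y)$. It lies above every bounded subsolution and below every nonnegative supersolution.

A move is *balanced* if $m[e^{d/2}]\le1$ and $m[e^{-d/2}]\le1$. Since $e^t\ge1+t$ and $\cosh t\ge1+t^2/2$, a balanced move satisfies
$$|m[d]|\le2H(m),\qquad m[d^2]\le8H(m).\tag{1}$$

An answer defines a balanced move, with mass $\sqrt{p_iq_i}$ at $(v_i,\ln(p_i/q_i))$. Given $0<\delta\le1$, let $K=\lceil2T^3/\delta^2\rceil$. For $0<\eta\le1/K$, define the game $\mathcal T(\eta)$ on the positions. It has $\varphi(x)=e^{-|x|/2}$ and no options. An answer $m$ gives the move
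$$\tfrac1K\Delta_{(\star,0)}+(1-\tfrac1K)m\ \text{ for a milestone},\qquad \eta\Delta_{(\top,0)}+(1-\eta)m\ \text{ otherwise}.$$
The parameter $\eta$ penalizes a Refuter who stalls. Let $W(\eta)=Kg_{v_0}(0)$, where $g$ solves $\mathcal T(\eta)$.

**Lemma 1.** Let $(A,A')$ be almost-sure failing. As $\eta\downarrow0$, the number $W(\eta)$ decreases to a limit $W(0)$ with $W(0)\le W\le W(0)+\delta$.

### 4.2 Removing small steps

Let $1/h\ge2$ be an integer, and put $R=61/h^2$ and $\bar d=\max\{-h,\min\{h,d\}\}$. We shorten each displacement $d$ by $\bar d$, and restore the lost mean and variance by jumps at the current vertex. A parameter $\tau\in[0,1]$ does this gradually.

**Definition 3.** Let $m$ be a balanced move at $v$ with deficit $H$. Put
$$\nu_\tau=m[d^2-(d-\tau\bar d)^2]+2\tau hH,\qquad r_\pm=\frac{3\nu_\tau}{2h^2}\pm\frac\tau h\,m[\bar d].$$
Let $\tilde m_\tau$ be the image of $m$ under $d\mapsto d-\tau\bar d$, together with the following *jumps*: mass $r_+$ spread uniformly on $\{v\}\times(0,h)$, and mass $r_-$ spread uniformly on $\{v\}\times(-h,0)$. The *rounded move* is
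$$m_\tau=\frac1R\Big(\tilde m_\tau+(R-1-r_+-r_-)\Delta_{(v,0)}\Big).$$

To see that this is a move, put $\sigma=m[d\bar d]+2hH$. Then $\tau\sigma\le\nu_\tau\le2\tau\sigma$. By (1) and $h|d-\bar d|\le d\bar d$, we also have $h|m[\bar d]|\le\sigma\le10H$. Hence
$$r_\pm\ge\frac{\tau\sigma}{2h^2},\qquad r_++r_-\le\frac{6\tau\sigma}{h^2},\qquad|\partial_\tau r_\pm|\le\frac{4\sigma}{h^2}.\tag{2}$$
The map $m\mapsto m_\tau$ is affine, and $m_\tau$ has deficit $H/R$.

**Theorem 3.** Let $\Lambda\ge3$ be an integer. Consider a translation game with $n$ vertices such that:

1. $\varphi$ has period $2\Lambda$, and $\varphi\ge e^{-\Lambda}$;
2. every challenge has finitely many moves, each balanced, finitely supported in $|d|\le\Lambda$, and with mass less than 1 on $V$;
3. every vertex $v$ has exactly two options: the *floor* $e^{-\Lambda}\Delta_{(\top,0)}$ and the *split* $\frac{1-h^4}2(\Delta_{(v,h^2)}+\Delta_{(v,-h^2)})$.

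Let $g^\tau$ be the solution after every move $m$ of a challenge is replaced by $m_\tau$. Then $g^0$ solves the original game, and for all $v,x$,
$$|\ln g^1_v(x)-\ln g^0_v(x)|\le\mathrm{poly}(n,\Lambda)\,h^{1/16}.$$

The polynomial is universal. In particular, the bound does not depend on the probabilities, the number of moves, or the duration of plays.

### 4.3 A finite game

At $\tau=1$, the mean absolute displacement of a move is $O(1/h)$ times its deficit. The next lemma then allows interpolation on a polynomial grid.

**Lemma 2.** Let $0<\epsilon\le\frac14$, and let $g$ solve a translation game whose moves give $V$ mass at most $\gamma<1$. In every move $m$, replace each $(v',d)$ by $(v',d+X)$, where $X$ is centered, may depend on $(v',d)$, and satisfies $|X|\le\epsilon^2$. Also multiply its mass by a factor in $[e^{-\operatorname{Var}X},1]$. If $m[\operatorname{Var}X]\le\epsilon^4H(m)$ for all $m$, then the new solution $\tilde g$ satisfies
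$$\tilde g\le e^\epsilon g^{1-\epsilon},\qquad g\le e^\epsilon\tilde g^{\,1-\epsilon}.$$

We obtain a finite stochastic game in which the Verifier chooses from polytopes given by linear inequalities. In this game an exponentially small $\eta$ is enough to account for fairness. Fact 1, which is used nowhere else, then gives the main result.

**Theorem 4.** There is a deterministic algorithm that, given an almost-sure failing pair $(A,A')$ of finite PTSs with rational probabilities, a set of milestones, and a rational $\varepsilon\in(0,1)$, returns $\widehat W$ with
$$|\widehat W-W|\le\varepsilon W.$$
Its running time is polynomial in $1/\varepsilon$ and the binary size of the input.

## 5 Related Work

The masking relation, milestones and the fairness hypothesis come from [6]. The sequel [7] keeps stepwise couplings. Discounted bisimulation metrics also use stepwise couplings, and are now computable in polynomial time [21]. These measures have no continuous state variable.

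Answers with two distributions resemble approximate liftings [2] and semi-couplings [8]. Amortising likelihood ratios along a bisimulation was proposed for differential privacy in [20]. The Verifier's freedom to split a piece is the splitting of beliefs of Aumann and Maschler [1].

The closest algorithms that we know concern different problems with at most one player. The scheme of [11] approximates the total variation distance of product distributions and of Markov chains with an explicit finite horizon. In multi-environment MDPs, one controller tracks likelihood ratios. For parity objectives with binary probabilities and precision, [4] approximates their value in exponential space. The total variation distance of hidden Markov models [13] concerns observers who do not see the states, a case we do not treat.

Matching two moments by local jumps is the method of Kushner and Dupuis [16]. Known convergence rates for such schemes rely on convexity of the equation [15], on uniform ellipticity [5], or on having a single equation in one dimension [12]. Theorem 3 treats nonconvex systems with arbitrarily strong coupling. Its proof borrows the idea of differentiating along optimal play from Evans's adjoint method [9], and the use of a Monge–Ampère potential from the Aleksandrov–Krylov estimate [14].

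## 6 Conclusions and Future Work

For finite almost-sure failing systems, we characterized how long an implementation can coincide with a masking one. Although this quantity is #P-hard to compute exactly, it has a fully polynomial approximation scheme.

The polynomial has a large degree, and we have not implemented the algorithm. Finding the best exponent in Theorem 3 would be a first step towards a practical version. Weak masking, and systems that are not almost-sure failing, remain to be treated.

## Appendix A. Proofs of Properties

The *affinity* of a set of pieces is $\sum\sqrt{p_iq_i}$. The *uniform* Refuter chooses each challenge uniformly at random. He is fair.

**Lemma 3.** Let $(A,A')$ be almost-sure failing.

(a) If the pieces of an answer that lead into $C\subseteq V$ have affinity greater than $1-\frac1{2N^2}$, then its matching pair has a coupling supported in $C$.

(b) After a history with weights $a,b$, the uniform Refuter concedes a further payoff of at most $T\sqrt{ab}$.

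(c) Fair strategies are conclusive.

**Proof.** (a) Let $c=\sum\min\{p_i,q_i\}$ over these pieces. The minima form a partial coupling on $C$. By integrality of maximum flows, if no coupling is supported in $C$, then $c\le1-1/N$. By Cauchy–Schwarz, the affinity is then at most $\sqrt{c(2-c)}\le1-\frac1{2N^2}$.

(b) Since $V$ has no nonempty closed subset, we can delete its positions one by one as follows. Each deleted position has a *critical* challenge for which no coupling is supported in the positions present just before its deletion. Rank the positions in order of deletion.

Consider the process that draws piece $i$ with probability $\sqrt{p_iq_i}$ and otherwise stops. By (a), in each round it stops or lowers its rank with probability at least $1/(2N^3)$. Its expected length is therefore at most $T$. The claim follows because $\min\{a,b\}\le\sqrt{ab}$.

(c) Let $z_j=a/b$ after $j$ rounds, with $z_j=0$ once the play has ended. Let $1-H_j$ be the affinity of the next answer. Then $\sqrt{z_j}$ is a nonnegative supermartingale with decrements $\sqrt{z_j}H_j$. So it converges, and $H_j\to0$ almost surely on the event $\lim z_j>0$.

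On that event, take the position of least rank visited infinitely often. Its critical challenge is issued infinitely often. By (a), the answers eventually give lower ranks an affinity of at least $1/(4N^2)$, and hence probability at least $1/(16N^4)$. By the conditional Borel–Cantelli lemma, a lower rank is almost surely visited infinitely often. So the event is null, and $o_j=\mathbb E\min\{z_j,1\}\to0$. ⋄

**Proof of Theorem 1 and Lemma 1.** The solution of $\mathcal T(\eta)$ is at most $g_\top$, so it decreases as $\eta\downarrow0$. The solutions are uniformly Lipschitz, and a balanced move has mass at most $2e^{-D/2}$ on $|d|>D$. Hence the limit solves the equations with $\eta=0$. For $\eta\ge0$ and the corresponding solution $g$, put
$$f^\eta(v,a,b)=K\sqrt{ab}\;g_v(\ln(a/b)).$$

*Lower bound.* For every challenge $e$ at $v$,
$$f^0(v,a,b)\le[e\text{ is a milestone}]\min\{a,b\}+\sup_{\text{answers}}\sum_if^0(v_i,ap_i,bq_i).$$
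In round $j\ge1$, let the Verifier come within $\zeta2^{-j}\sqrt{ab}$ of the supremum. We have $f^0\le K\sqrt{ab}$ and $\sum_{|\omega|=j}\pi_{\mathsf R}(\omega)\sqrt{ab}\le\sqrt{2o_j}$. Therefore $W(0)\le\mathit{Pay}+\zeta+K\sqrt{2o_j}$. She thus secures $W(0)-\zeta$ against every conclusive strategy. In particular, $W(0)\le T$ by Lemma 3.

*Upper bound.* Fix $\eta>0$, and let the Refuter issue a minimizing challenge of $\mathcal T(\eta)$. After each round he switches permanently to uniform play, with probability $1/K$ after a milestone and $\eta$ otherwise. This strategy is fair.

Let $X$ be the payoff collected up to the switch. Let $Y_1$ and $Y_2$ be the sums of $\sqrt{ab}$ over the two kinds of switch, weighted by the Refuter's probabilities, with $a,b$ taken at the start of the round. Unfolding the equations gives $X+KY_2\le W(\eta)$. The corresponding sum of $\min\{a,b\}$ over switches of the first kind is $X/K$, so $Y_1\le\sqrt{2X/K}$. By Lemma 3(b) and $K\ge T$, every Verifier obtains at most
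$$X+T(Y_1+Y_2)\le W(\eta)+T\sqrt{2W(\eta)/K}.$$
The limit as $\eta\to0$ is at most $W(0)+\delta$.

By Lemma 3(c), all three quantities in Theorem 1 lie in $[W(0),W(0)+\delta]$. Since $\delta$ is arbitrary, they are equal, and they are at most $T$.

*The gap.* Let $C_0=\emptyset$. Call a challenge *$j$-exposed* if it is a milestone or has a successor in $C_j$. Let $C_{j+1}$ be the largest set of positions at which every challenge is $j$-exposed or has a coupling supported in that set. These sets increase, so $C_n=C_{n+1}$.

From $C_{j+1}$, the Verifier uses such couplings until a $j$-exposed challenge is issued. Against a conclusive Refuter this happens almost surely. If the challenge is not a milestone, she answers with a single piece $(v,1/N,1/N)$ with $v\in C_j$. Hence $v_0\in C_n$ implies $W\ge N^{-n}$.

The positions outside $C_n$ can be ranked as in Lemma 3(b), with critical challenges that are not $n$-exposed. If $v_0\notin C_n$, the Refuter issues these for $j$ rounds and then plays uniformly. The first phase has no milestones, and the affinity surviving it tends to 0 as $j\to\infty$. Lemma 3(b) gives $W=0$. ⋄

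**Proof of Theorem 2.** By Fact 3, the agreement is the sum, over prefixes ending in a milestone edge, of the smaller of their two probabilities. A scheduler is conclusive exactly when the overlap of the two laws on prefixes of length $j$ tends to 0.

Given a Verifier strategy, take as states its histories together with copies of $A$ and $A'$. On the copies, let $P=P'$ be the original transitions. A history has one edge for each challenge. On this edge, $P$ gives mass $p_i$ to the history extended by piece $i$, and sends the unused part of $\mu$ to the copy of $A$. Likewise $P'$ uses the $q_i$ and the copy of $A'$.

Relate a history ending in $(s,s')$ to $s$, and each copied state of $A$ to its original. This shows $A\preceq_mB$. Relating it to $s'$ shows in the same way that $B'$ is bisimilar to $A'$. The prefixes with positive probability under both laws are histories of the game. So schedulers correspond to Refuter strategies, with the same payoff and overlaps.

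Conversely, take a repair. At position $(s,s')$ the Verifier keeps a state $y$ of the repair that is related to $s$ by masking and to $s'$ by bisimilarity. For each challenge, the two relations provide an edge $(P,P')$ of $y$ and a matching pair $(\mu,\mu')$. They also provide couplings of $(\mu,P)$ and of $(P',\mu')$ supported in the respective relations.

For each $y_1$ with $P(y_1)P'(y_1)>0$, let $k(t,t'\mid y_1)$ be the product of the conditional laws of $t$ and $t'$ given $y_1$ under these couplings. The Verifier answers with the nonzero pieces
$$\big((t,t'),\ P(y_1)k(t,t'\mid y_1),\ P'(y_1)k(t,t'\mid y_1)\big).$$
A scheduler can simulate any Refuter by sampling $(t,t')$ privately from $k$. Its private choices contribute the same factor to both laws of a prefix. So the payoff and the overlaps are again preserved, and Theorem 1 gives the claim. ⋄

**Proof of Theorem 3.** Since $m_0g-g_v=(mg-g_v)/R$, the function $g^0$ solves the original game.

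Write $\lesssim$ for an inequality up to a factor $\mathrm{poly}(n,\Lambda)$. Put $\xi=h^{1/8}$ and $\rho=\xi^4$. Let $u=\ln g^\tau$ and $\kappa=\partial_xu$. The floor gives $u\in[-\Lambda,0]$, and $|\kappa|\le\frac12$. We may therefore assume that $\xi$ is smaller than any fixed inverse polynomial in $n,\Lambda$. Since the equations are contractions, $g^\tau_v(x)$ is Lipschitz in $(x,\tau)$, with a constant that may depend on the game. We shall bound $\partial_\tau u$.

*Step 1: differentiating the equations.* At each $(v,x,\tau)$, select the first move whose value equals $g^\tau_v(x)$. Write $\langle\cdot\rangle$ for integration against its measure $\tilde m_\tau$, and $H$ for the deficit of the original move. For an option, integrate against the option itself and put $\sigma=0$.

For a function $\theta$, write $\hat\theta=\theta_{v'}(x+d)-\theta_v(x)$. Put $w=e^{\hat u}$ and $\mathcal L\theta=\langle w\hat\theta\rangle$. The selected equality reads $\langle\hat g\rangle=Hg_v(x)$, that is,
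$$\langle w-1\rangle=H.\tag{3}$$

Define $Y$ as follows. On an atom coming from an original displacement $d$, let $Y=-\bar d$. On a jump of size $y$ with sign $\pm$, let $Y=\pm(h-|y|)\,\partial_\tau r_\pm/r_\pm$. For options let $Y=0$. For a fixed Lipschitz $\theta$, integration by parts on the jumps gives $\partial_\tau\langle\hat\theta\rangle=\langle Y\,\partial_x\theta_{v'}(x+d)\rangle$ almost everywhere.

By Definition 3, $\langle d\rangle=m[d]$ and $\langle d^2\rangle=m[d^2]+2\tau hH$ for a rounded move. Together with (1) and (2), this gives, for every selected move,
$$|\langle d\rangle|\le2H,\quad\langle d^2\rangle\le10H,\quad\langle Y\rangle=0,\quad|\langle Yd\rangle|\le hH,\quad|Y|\le\frac{8h}\tau,\quad\langle Y^2\rangle\lesssim\frac\sigma\tau.\tag{4}$$

A Lipschitz function has zero gradient almost everywhere on its zero set, and there are finitely many moves. So we may differentiate the selected equality for almost all $(x,\tau)$. This gives
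$$\mathcal L\kappa=0,\qquad\mathcal L(\partial_\tau u)=-\mathcal S,\qquad\text{where }\ \mathcal S=\big\langle Y\big(w\hat\kappa+\kappa(w-1)\big)\big\rangle.$$
Here we used $\langle Y\rangle=0$.

Fix a $\tau>0$ for which these identities hold at almost all $x$. Consider the Markov chain that steps from $(v,x)$ to $(v',x+d)$ with law proportional to $w\tilde m_\tau$, until it reaches a terminal. It survives $j$ steps with probability at most $e^\Lambda\gamma^j$, for some $\gamma<1$. From almost every start it avoids the exceptional null set, since its displacements are absolutely continuous apart from finitely many atoms.

Let $\mathbf GF$ be the expected sum of $F/\langle w\rangle$ along this chain. For bounded $\theta$, the number $\mathbf G\mathcal L\theta$ is the expected final value of $\theta$ minus its initial value. Since $\partial_\tau u=0$ at the terminals,
$$\partial_\tau u=\mathbf G\mathcal S.\tag{5}$$

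*Step 2: an energy bound.* Put $\mathcal E=\mathcal L(u+\kappa^2)=\langle w\ln w\rangle+\langle w\hat\kappa^2\rangle$. From (3) and $w\ln w-w+1\ge(\sqrt w-1)^2$ we get
$$\mathcal E\ge H+\langle(\sqrt w-1)^2\rangle+\langle w\hat\kappa^2\rangle,\qquad\mathbf G\mathcal E\le\Lambda+1.\tag{6}$$
We have $w\le2+2(\sqrt w-1)^2$ and $\sqrt w\,|\hat u|\le(\Lambda+2)|\sqrt w-1|$. Also $\langle wd\rangle=\langle d\rangle+\langle(w-1)d\rangle$. So (4), (6) and Cauchy–Schwarz give
$$\langle w(d^2+\hat u^2+\hat\kappa^2)\rangle+|\langle wd\rangle|+|\langle w\hat u\rangle|+|\langle w\hat\kappa\rangle|\lesssim\mathcal E.\tag{7}$$

Let $\Omega$ be the set of steps with $|d|,|\hat u|,|\hat\kappa|\le\rho/2$. On $\Omega$ we have $\frac12\le w\le2$. By (4), (6) and Markov's inequality,
$$\langle(1+w)\mathbf 1_{\Omega^c}\rangle\lesssim\mathcal E/\rho^2.\tag{8}$$
Finally, $|w\hat\kappa+\kappa(w-1)|\le(1+\sqrt w)(\sqrt w|\hat\kappa|+|\sqrt w-1|)$. Hence the contribution of any set $I$ of steps to $\mathcal S$ is, in absolute value,
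$$\lesssim\langle Y^2(1+w)\mathbf 1_I\rangle^{1/2}\,\mathcal E^{1/2}.\tag{9}$$

On atoms $|Y|\le h$, and on jumps $w\le2$. So $\langle Y^2(1+w)\rangle\lesssim\sigma/\tau+h^2\mathcal E$. Call $(v,x)$ *diffusive* if $\sigma>\xi\mathcal E$. Since $\sigma\le10\mathcal E$, inequality (9) gives
$$|\mathcal S|\lesssim\mathcal E/\sqrt\tau\ \text{ everywhere},\qquad|\mathcal S|\lesssim\mathcal E\sqrt{\xi/\tau}\ \text{ at non-diffusive points}.\tag{10}$$
In Steps 3–5 we assume $\tau\ge\xi$.

*Step 3: diffusive points lie in thin sets.* For $\theta\in\{u,\kappa\}$, let $Z_\theta$ be the set of points $(x,\theta_v(x))$ with $(v,x)$ diffusive and $|x|\le\Lambda$. We claim that its open $\rho$-neighborhood $O_\theta$ has area $\lesssim\rho$. For $u$ this is clear, since $Z_u$ lies on $n$ Lipschitz graphs.

For $\kappa$, put $\bar\kappa_v(x)=(u_v(x+h)-u_v(x))/h$. At a diffusive point, (2) gives $r_+\ge\xi^2\mathcal E/(2h^2)$. By (6), the mean of $\hat\kappa^2$ over the positive jumps is at most $4h^2/\xi^2$. Hence $|\kappa-\bar\kappa|\le2h/\xi\le\rho$.

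The split option and the inequality of arithmetic and geometric means give
$$u_v(x+h^2)+u_v(x-h^2)-2u_v(x)\le4h^4.$$
Summing yields $\bar\kappa_v(x+h^2)-\bar\kappa_v(x)\le4h^2$. By periodicity, the variation of $\bar\kappa_v$ along $h^2\mathbb Z$ over one period is at most $16\Lambda$. Between lattice points $\bar\kappa_v$ changes by at most $h$, because it is $(1/h)$-Lipschitz. So $Z_\kappa$ lies within $O(\rho)$ of $n$ polygonal curves of length $O(\Lambda)$. This proves the claim.

*Step 4: in a thin set, small steps are nearly collinear.* Let $\Gamma_\theta$ be the Gram matrix of $d$ and $\hat\theta$ in $L^2(\tilde m_\tau|_\Omega)$. We prove
$$\mathbf G\big(\mathbf 1_{\text{diffusive}}\sqrt{\det\Gamma_\theta}\big)\lesssim\sqrt\rho.\tag{11}$$

We may assume $O_\theta\ne\emptyset$. Take $\Psi$ from Fact 2 for $O_\theta$, with $\Psi(0)=0$. Let $\Psi_\rho$ be its convolution with a smooth probability density that is supported in the disc of radius $3\rho$ and is at least $c/\rho^2$ on the disc of radius $2\rho$. Here $c>0$ is an absolute constant. For $z\in Z_\theta$ and $|z'-z|\le\rho$,
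$$D^2\Psi_\rho(z')\succeq M_z:=\frac c{\rho^2}\int_{|y-z|<\rho}D^2\Psi(y)\,\mathrm dy.$$
The function $\sqrt{\det}$ is concave and homogeneous on positive semidefinite $2\times2$ matrices. Hence $\sqrt{\det M_z}\ge c\pi|O_\theta|^{-1/2}\gtrsim\rho^{-1/2}$.

Multiply $\Psi_\rho$ by a smooth nonnegative cutoff in $x$ that equals 1 for $|x|\le\Lambda+1$ and 0 for $|x|\ge\Lambda+2$. Let $\Phi$ be the sum of the translates of this product by $2\Lambda\mathbb Z$. On the strip $\mathbb R\times[-\Lambda,\Lambda]$, both $\Phi$ and $\nabla\Phi$ are $O(\Lambda)$, and $D^2\Phi\succeq-O(\Lambda)\mathrm{Id}$. Within distance $\rho$ of $z\in Z_\theta$, we have $D^2\Phi\succeq M_z-O(\Lambda)\mathrm{Id}$.

Let $z=(x,\theta_v(x))$, with $x$ reduced modulo $2\Lambda$. Taylor's formula and (7) give
$$\mathcal L\big(\Phi(x,\theta)\big)\ge\tfrac14\mathbf 1_{\text{diffusive}}\operatorname{tr}(M_z\Gamma_\theta)-\mathrm{poly}(n,\Lambda)\,\mathcal E.$$
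Apply $\mathbf G$,use (6), and note that $\operatorname{tr}(M\Gamma)\ge2\sqrt{\det M\det\Gamma}$. This proves (11).

*Step 5: bounding $\mathcal S$ at diffusive points.* By (4), (8) and (9), the steps outside $\Omega$ contribute $\lesssim h\mathcal E/(\tau\rho)\le\xi^3\mathcal E$. On $\Omega$,
$$w\hat\kappa+\kappa(w-1)=\hat\kappa+\kappa\hat u+O(\hat\kappa^2+\hat u^2),$$
and the remainder contributes $\lesssim h\mathcal E/\tau$. It remains to bound $\langle Y\hat\theta\mathbf 1_\Omega\rangle$ for $\theta\in\{u,\kappa\}$.

Let $\|\cdot\|$ be the norm of $L^2(\tilde m_\tau|_\Omega)$. The jumps have second moment $\nu_\tau\ge\tau\sigma\ge\xi^2\mathcal E$. By (8), those outside $\Omega$ account for $\lesssim h^2\mathcal E/\rho^2=\xi^8\mathcal E$ of it. So $\|d\|^2\ge\tau\sigma/2$.

Decompose $\hat\theta=\lambda d+\theta^\perp$ orthogonally. Then $\|\theta^\perp\|=\sqrt{\det\Gamma_\theta}/\|d\|$, and (7) gives $|\lambda|\lesssim1/\xi$. By (4) and (8),
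$$\frac{\|Y\|}{\|d\|}\lesssim\frac1\tau\le\frac1\xi,\qquad|\langle Yd\mathbf 1_\Omega\rangle|\le hH+\langle|Yd|\mathbf 1_{\Omega^c}\rangle\lesssim\xi^3\mathcal E.$$
Therefore, at diffusive points,
$$|\mathcal S|\lesssim\xi^2\mathcal E+\xi^{-1}\big(\sqrt{\det\Gamma_u}+\sqrt{\det\Gamma_\kappa}\big).$$

Combine this with (5), (6), (10) and (11). Almost everywhere, $|\partial_\tau u|\lesssim\sqrt{\xi/\tau}+\xi$ for $\tau\ge\xi$, and $|\partial_\tau u|\lesssim1/\sqrt\tau$ for $\tau<\xi$. The integral over $\tau$ is $\lesssim\sqrt\xi=h^{1/16}$. This proves the theorem for almost all $x$, and by continuity for all $x$. ⋄

**Proof of Lemma 2.** Let $C(t)=e^\epsilon\cosh(t/\epsilon)$ and $\varsigma=\operatorname{Var}X$. Then $C(t)\ge e^{|t|/2}$ and $\mathbb E\,C(t+X)\le C(t)e^{\varsigma/\epsilon^2}$. Since $\varsigma\le\epsilon^4$, we also have
$$m[e^{2\varsigma/\epsilon^3}]\le1-H(m)+4m[\varsigma]/\epsilon^3\le1.\tag{12}$$

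We show that simultaneous iteration from 0 preserves, for all $x,y$,
$$\tilde g_v(y)\le C(y-x)g_v(x)^{1-\epsilon},\qquad g_v(x)\le C(y-x)\tilde g_v(y)^{1-\epsilon}.$$
Both inequalities hold initially and at the terminals. It suffices to check them for each move $m$ and its replacement $m'$.

The first inequality, Hölder's inequality and (12) give
$$(m'\tilde g)(y)\le C(y-x)\,m[g_{v'}(x+d)^{1-\epsilon}e^{\varsigma/\epsilon^2}]\le C(y-x)\,(mg)(x)^{1-\epsilon}.$$
Apply the second inequality at $(x+d,\,y+d+X)$, and take its geometric mean over $X$. This gives
$$g_{v'}(x+d)\le C(y-x)\big(e^{-\varsigma}\,\mathbb E\,\tilde g_{v'}(y+d+X)\big)^{1-\epsilon}e^{2\varsigma/\epsilon^2}.$$
Hölder's inequality and (12) now yield $(mg)(x)\le C(y-x)(m'\tilde g)(y)^{1-\epsilon}$. Finally take $y=x$. ⋄

**Proof of Theorem 4.** We may assume that $\varepsilon$ is small, and it suffices to achieve relative error $O(\varepsilon)$. Choose the following parameters in order.

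- Let $\delta=\varepsilon N^{-n}$, and let $K$ be as in Sec. 4.1.
- Let $\Lambda\ge3$ be an integer with $Ke^{-\Lambda/2}\le\delta$, and let $\epsilon=\varepsilon/(\Lambda+1)$.
- Choose $h$ so that the bound in Theorem 3 is at most $\varepsilon$.
- Choose $\ell\le\epsilon^4h/68$ with $h^2/\ell$ an integer, and let $k=2\Lambda(n+2)/\ell+1$.
- Let $\vartheta=h^2/(50RKN^2)$, $Q=6k/(\varepsilon\vartheta)$ and $\eta_0=\varepsilon3^{-\Lambda}Q^{-k^2}$.

We can do this with $\Lambda$, $1/h$, $k$ and $\log(1/\eta_0)$ polynomial in the input size and $1/\varepsilon$.

*Step 1: meeting the hypotheses of Theorem 3.* Let $\mathcal D$ consist of 0 and the numbers $\pm\Lambda(1+\epsilon^2/\Lambda)^{-j}$ for $j=0,1,\dots$, ending at the first magnitude $d_0\le\eta_03^{-\Lambda}$. This set has polynomial size. For $d\in\mathcal D$, choose a rational $E(d)\in[e^{d/2},e^{(d+d_0)/2}]$, with $E(0)=1$.

For each matching pair, restrict the answers to the rational polytope of measures $m$ on $V\times\mathcal D$ with
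$$\sum_{t',d}m((t,t'),d)\,E(d)\le\mu(t),\qquad\sum_{t,d}m((t,t'),d)\,E(-d)\le\mu'(t').$$
Let $\mathcal T_0(\eta)$ be $\mathcal T(\eta)$ with these answers, with the floor and split options, and with $\varphi(x)=e^{-\operatorname{dist}(x,2\Lambda\mathbb Z)/2}$. Since rounding is affine, only the extreme points of the polytopes matter. So Theorem 3 applies.

Outside this game, add a *root*: a copy of $v_0$ that has no options and to which no move leads. Let $W_0(\eta)$ be $K$ times its value at $x=0$. We claim that
$$W_0(\eta)\le W(\eta)+3\delta\ \text{ for }\eta\le\eta_0,\qquad W(\eta_0)\le e^\varepsilon(W_0(\eta_0)+2\delta)+4\delta.\tag{13}$$

For the first inequality, let $g$ solve $\mathcal T(\eta)$. Let $g^+_v$ be the supremum of $mg$ over the balanced moves finitely supported on $\{v\}\times\mathbb R$. Subdividing the pieces of an answer by such moves gives another answer. So replacing $g$ by $g^+$ does not change the supremum over the answers to any challenge. Also, $g^+$ dominates its own image under the split. Therefore
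$$g^+(x)+e^{-\Lambda}\big(1+2\cosh(x/2)\big)$$
is a supersolution of $\mathcal T_0(\eta)$. The added term covers the floor and the change in $\varphi$, and balanced moves do not increase it. Evaluating at the root gives the inequality.

For the second inequality, modify the moves of $\mathcal T(\eta_0)$ three times.

1. Delete the mass on $|d|>\Lambda$. By balance it is at most $\zeta H(m)$, where $\zeta=4e^{-\Lambda/2}$. The solution drops by at most $\zeta$, since the new solution plus $\zeta$ is a supersolution of the old game.
2. Spread every $d$ with $|d|\ge d_0$ onto its two neighbors in $\mathcal D$, preserving the mean, and multiply its mass by $e^{-\operatorname{Var}X}$. The constraints of Definition 1 still hold. Since $|X|\le\epsilon^2|d|/\Lambda$, Lemma 2 applies by (1).
3. Replace every $d$ with $|d|<d_0$ by 0, and multiply the answer by $e^{-d_0}$. It now lies in the polytope. The value of each move changes by at most $2d_0$, so the solution changes by at most $2d_0/\eta_0\le2e^{-\Lambda}$.

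Allowing the whole polytope, adding the options and enlarging $\varphi$ can only increase the solution. Since $e^\epsilon t^{1-\epsilon}\le e^\varepsilon t$ for $t\ge e^{-\Lambda}$, this proves (13).

*Step 2: the finite game.* Replace each move $m$ of a challenge of $\mathcal T_0(\eta)$ by $m_1$. Then spread every displacement onto its two neighbors in $\ell\mathbb Z$, preserving the mean. The options are unchanged.

Here $\operatorname{Var}X\le\ell|d|$, and (1) and (2) give $m_1[|d|]\le68H(m_1)/h$. So Lemma 2 applies. The equations at the points of $\ell\mathbb Z$ modulo $2\Lambda$ now form a finite game $\mathcal H(\eta)$. For every $0<\eta\le\eta_0$, its solution is within a factor $e^{2\varepsilon}$ of that of $\mathcal T_0(\eta)$.

Send all deficits to a dead state of value 0. With this state and the terminals, $\mathcal H(\eta)$ has $k$ states.

*Step 3: the limit $\eta\to0$.* Let $c^\eta$ solve $\mathcal H(\eta)$, and put $c=c^{\eta_0}$. We show that
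$$c^\eta\ge(1-\varepsilon)^2c\qquad\text{for }0<\eta\le\eta_0.\tag{14}$$

At a nonterminal state $z$, select an option that attains $c(z)$ if there is one. Otherwise select an optimal answer to each challenge. Let $m$ be a selected move, taken with $\eta=0$. Moves are affine in $\eta$, so $c(z)\le mc+2\eta_0$.

By the pigeonhole principle, for some $r=\eta_0Q^j$ with $0\le j\le k^2$, no difference of two values of $c$ lies in $(r,Qr]$. Having values at most $r$ apart is then an equivalence relation. The dead state is alone in its class, because $r\le\varepsilon e^{-\Lambda}$. Let $\bar c(z)$ be the least value in the class of $z$. Selected moves satisfy $\bar c(z)\le m\bar c+3r$. Put
$$\psi(t)=(1-\varepsilon)t+\frac\varepsilon k\sum_z\max\{t-\bar c(z),0\}.$$
This function is convex and increasing, has slope at most 1, and satisfies $(1-\varepsilon)t\le\psi(t)\le t$ for $t\ge0$. Its slope increases by at least $\varepsilon/k$ at every value of $\bar c$. There are two cases.

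*The move $m$ leaves the class of $z$ with probability greater than $\vartheta$.* This includes the options. Then
$$m(\psi\circ\bar c)\ge\psi(\bar c(z))-3r+\frac\varepsilon{2k}\vartheta Qr=\psi(\bar c(z)).$$

*The move $m$ leaves the class of $z=(v,x)$ with probability at most $\vartheta$.* Before rounding, it had deficit at most $R\vartheta$. By (1), it had mass at most $8R\vartheta/h^2$ on $|d|>h$. Its other atoms leave $x$ unchanged after rounding. So mass at least $1-10R\vartheta/h^2$ lay on atoms $(v',d)$ with $(v',x)$ in the class of $z$.

By the choice of $\vartheta$, these atoms include the terminal atom if the challenge is a milestone. Among the pieces of the answer, they have affinity greater than $1-\frac1{2N^2}$. Lemma 3(a) gives a coupling supported on the corresponding positions. As an answer, it has only zero displacements and no deficit, and it lies in the polytope. Its move stays in the class with probability 1, and $\psi\circ\bar c$ is constant there.

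In both cases the Verifier has a move of value at least $\psi(\bar c(z))$. So $\psi\circ\bar c$ is a subsolution for $\eta=0$, and it lies below the terminal payoffs. Since it is at most $g_\top$, it is a subsolution for every $\eta>0$. As $\bar c\ge(1-\varepsilon)c$, inequality (14) follows.

Steps 2 and 3 give $W_0(\eta_0)\le e^{O(\varepsilon)}W_0(\eta)+K\eta_0$, and $K\eta_0\le\delta$. Let $\eta\to0$, and apply (13) and Lemma 1. We obtain
$$|W_0(\eta_0)-W|=O(\varepsilon W+\delta).$$

*Step 4: computation.* The moves of the challenges of $\mathcal H(\eta_0)$ are rational affine functions of the answer. Round the terminal payoffs and the floor to rationals within $\varepsilon e^{-\Lambda}$, which changes the solution by at most that amount.

The operator of the game can now be evaluated exactly, with one linear program for each state, challenge and matching pair. It maps the unit cube to itself and is a $(1-\eta_0/R)$-contraction. Fact 1 approximates its solution within $\varepsilon e^{-\Lambda}$ in polynomial time.

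Using the nearest grid point, this gives the solution of $\mathcal T_0(\eta_0)$ everywhere within a factor $e^{O(\varepsilon)}$. One more linear program for each challenge and matching pair at the root gives $W_0(\eta_0)$ within such a factor. The result is within $O(\varepsilon W+\varepsilon N^{-n})$ of $W$. Return 0 if it is below $N^{-n}/2$, and return it otherwise. By the last part of Theorem 1, the relative error is $O(\varepsilon)$. ⋄
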